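# Adaptive Target Noise Recovers Layer Curvature from Quadratically Fewer Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbing the targets of a mini-batch turns its aggregate gradient into an unbiased rank-one estimate of the Generalised Gauss–Newton (GGN) matrix. Averaging such estimates takes order $d/\varepsilon^2$ gradients to reach relative spectral error $\varepsilon$ on $d$ parameters. We show that adaptively chosen perturbations can do much better. Our estimator uses the same information, runs in polynomial time, and is unbiased for every model and batch. For a dense $p\times q$ layer it needs $\widetilde O(\max\{p,q\}/\varepsilon^2)$ gradients in place of $pq/\varepsilon^2$, with no assumption on the data. The same bound holds for the full GGN of a ReLU network with one hidden layer and non-zero output weights. For general models the cost is governed by a covering number and is never worse than that of averaging, up to logarithms. The layer bound is optimal up to logarithms among all adaptive schemes, whereas independent Rademacher noise needs $\Omega(pq/\varepsilon^2)$ gradients however they are processed.

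## 1 Introduction

Preconditioners and Laplace approximations invert a damped curvature matrix. They therefore need an estimate that is accurate in every direction, relative to the curvature in that direction. When a training system exposes only aggregate mini-batch gradients, the natural cost of such an estimate is the number of gradients it uses.

Jamshidi et al. (2026a) show that the GGN is observable in this setting. They add independent noise to the targets, scaled by the second derivative of the loss. Their main theorem states that the outer product of the resulting change in the gradient has the batch GGN as its mean. They also prove that Rademacher noise gives this outer product the least risk among independent noise laws. The theorem concerns expectations, and a spectral approximation by averaging takes order $d/\varepsilon^2$ gradients. For a layer of width $m$, this is $m^2/\varepsilon^2$.

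We ask how many gradients are really necessary. For an unstructured linear model, $d/\varepsilon^2$ cannot be improved. In a dense layer, however, each example contributes a rank-one matrix, and one aggregate gradient has room for many such contributions. Two obstacles arise. The contributions can be degenerate enough to be inseparable, and we do not know which examples matter.

We resolve both by subsampling the batch through its target perturbations. A test using about $\sqrt d$ gradients finds the examples of high leverage without recovering them. Keeping these and repeatedly halving the rest gives a weighted subset with nearly the same GGN. Because every kept example has high leverage, the subset cannot crowd into a small subspace. For a dense layer, this is precisely what an algebraic decoder needs to separate its members.

**Contributions.** First, we strengthen the main theorem of Jamshidi et al. (2026a) to an unbiased estimator with a high-probability spectral guarantee and, for square dense layers, a quadratically smaller cost (Theorem 3.1). Second, we show that the GGN of a dense layer is recovered *exactly* from $2\max\{p,q\}$ noisy gradients when its per-example Jacobians are linearly independent (Proposition 3.2). Third, we recover all diagonal Hessian blocks of a ReLU network at a cost nearly linear in its number of neurons (Proposition 3.4). Finally, we prove lower bounds showing that the layer rate is optimal up to logarithms and out of reach of independent Rademacher noise (Theorem 3.5).

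## 2 Related work

**Curvature from noisy gradients.** Randomised backward passes give unbiased curvature estimates in Martens et al. (2012), in the label-resampling estimator of Liu et al. (2024), and in Jamshidi et al. (2026a), whose information model we adopt. For linear regression with sub-Gaussian inputs, Jamshidi et al. (2026b) prove an operator-norm guarantee from $O(d/\varepsilon^2)$ batches.

On a fixed batch, averaging Rademacher outer products is a matrix sketch. To our knowledge, the best available guarantee for our problem is thus the sketching bound $O(D/\varepsilon^2)$ of Cohen et al. (2016), where the effective dimension $D$ can be of order $d$. The order $d/\varepsilon^2$ is optimal for oblivious subspace embeddings (Nelson and Nguyen, 2014). We avoid that barrier through adaptive probes and non-linear decoding. K-FAC (Martens and Grosse, 2015) also uses the rank-one structure, but it reads internal activations and is biased in general.

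**Sparsification from linear measurements.** Sampling by leverage is due to Spielman and Srivastava (2011). Our outer structure follows Kapralov et al. (2014), who combine geometric subsampling and heavy-hitter detection with the decreasing damping sequence of Miller and Peng (2012). Their rows come from a known dictionary of polynomial size, so finding an index reveals its row. Our rows are unknown and range over a continuum, which requires a different test and a separate recovery step. The martingale view of repeated sampling follows Kyng et al. (2017). Testing a norm through inner products of independent samples is standard in high-dimensional statistics (Chen and Qin, 2010).

**Separating aggregated terms.** Our decoder is the realisation method of Ho and Kalman (1966). It appears as tensor decomposition with a Vandermonde factor in Sørensen and De Lathauwer (2013), and its two-measurement case is Jennrich's method (Harshman, 1970). These methods assume rank conditions. Our contribution is to show that leverage sampling enforces those conditions on every batch. Gradient inversion (Wang et al., 2023; Dimitrov et al., 2024) reconstructs small batches under assumptions on the weights or activations, while we allow arbitrary batches of any size.

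**Lower bounds.** Conditioning a Gaussian matrix on adaptive queries is a standard technique (Braverman et al., 2020; Amsel et al., 2024). Halikias et al. (2026) hide a random vector from one-sided queries, as we do in Theorem 3.5(c).

## 3 Theory and definitions

### 3.1 Definitions

Fix a batch $B=\{(x_i,y_i)\}_{i=1}^n$, a scalar-output model $f_w$, and $w\in\mathbb R^d$. The loss is $A(f_w(x))-yf_w(x)$, with $A$ convex and twice differentiable. Write $J_w(x)=\nabla_wf_w(x)$, and let $g^{(B)}$ be the gradient of the mean loss. The batch GGN is

$$
\boxed{\;G=G^{(B)}(w)=\sum_{i=1}^n z_iz_i^\top,\qquad z_i=\sqrt{A''(f_w(x_i))/n}\;J_w(x_i).\;}\tag{1}
$$

We observe the outputs, the targets, and aggregate gradients for targets of our choice. Everything below also applies to a sub-vector of $w$, such as one layer. In that case $G$ is the corresponding diagonal block.

For matrices, $\|\cdot\|$ is the operator norm. Given a damping level $\lambda>0$, a symmetric matrix $\widehat S$ is *$(\varepsilon,\lambda)$-accurate* if

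$$
-\varepsilon(G+\lambda I)\preceq \widehat S-G\preceq\varepsilon(G+\lambda I).\tag{2}
$$

Split the coordinates of $w$ into blocks and arrange each block as a matrix. Any arrangement is allowed; for a network we use its weight matrices. Let $Z_{il}$ be block $l$ of $z_i$. A set of examples is *column-independent* in block $l$ if the sum of the column spaces of its matrices $Z_{il}$ is direct. *Row-independent* sets are defined likewise.

For $\mathcal I\subseteq[n]$, let $\chi(\mathcal I)$ be the least $m\ge1$ such that, in each block, $\mathcal I$ is a union of $m$ column-independent sets and also a union of $m$ row-independent sets. This number is subadditive, and it is at most $|\mathcal I|$ for non-empty $\mathcal I$. The *overlap* of the batch is

$$
\Gamma=\max\{\chi(\mathcal I):(z_i)_{i\in\mathcal I}\text{ is linearly independent}\}.\tag{3}
$$

A *dense layer* is a matrix $W\in\mathbb R^{p\times q}$ that enters the model once per example, through a product $Wa_i$. A bias is included by appending a constant to $a_i$. By the chain rule, its block has the form $Z_{il}=b_ia_i^\top$, whatever the rest of the architecture.

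### 3.2 Adaptive target noise

For $c\in[-1,1]^n$, a noise level $\beta>0$ and one fair sign $s$, set

$$
\boxed{\;\tilde y_i=y_i+\sqrt\beta\,\xi_i,\qquad \xi_i=s\,c_i\sqrt{nA''(f_w(x_i))}.\;}\tag{4}
$$

The gradient $\tilde g^{(B)}$ for these targets reveals

$$
h(c):=\frac{g^{(B)}-\tilde g^{(B)}}{s\sqrt\beta}=\sum_{i=1}^n c_iz_i .\tag{5}
$$

We call this a *probe*. One clean gradient serves all probes. The noise has mean zero, and its amplitude never exceeds that of the scaled Rademacher noise of Jamshidi et al. (2026a). Their centred estimator is $h(c)h(c)^\top$ with independent signs $c_i$. We allow $c$ to depend on earlier probes.

**Why is averaging slow?** An average of $K$ outer products has rank at most $K$. For $\varepsilon<1/2$, Eq. (2) then forces $K$ to be at least the number of eigenvalues of $G$ above $\lambda$. A faster estimator must extract many directions from each gradient.

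**Formal statement.** The estimator is Algorithm 1 in Section 3.5. It does not need to know $\Gamma$.

**Theorem 3.1.** *Let $\varepsilon,\delta\in(0,1)$, $\lambda>0$ and $D\ge\max\{1,\operatorname{tr}(G(G+\lambda I)^{-1})\}$; the choice $D=d$ is always valid. Put $T_*=\log_2(2+n\|G\|/\lambda)$ and $L_*=\log_2(2ndT_*/\delta)$. For every model and batch, Algorithm 1 returns a positive semidefinite $\widehat S$, and the following hold.*

*(i) The estimator is unbiased: $\mathbb E[\widehat S\mid B]=G^{(B)}(w)$.*

*(ii) With probability at least $1-\delta$, it is $(\varepsilon,\lambda)$-accurate and the number of gradients used is*

$$
O\Big(\big(L_*\min\{\Gamma,D\}+L_*^3\sqrt D\big)\big(\varepsilon^{-2}+T_*\big)\Big).\tag{6}
$$

*(iii) Always $\Gamma\le d$. If every set of at most $k$ examples is column- and row-independent in every block, then $\Gamma\le\lceil d/k\rceil$. For a single dense $p\times q$ layer, every batch has $\Gamma\le\max\{p,q\}$.*

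*The number of arithmetic operations is polynomial in $n,d,1/\varepsilon,T_*$ and $L_*$.*

The proof is in Appendix B.2. We write $\widetilde O$ to hide powers of $T_*$ and $L_*$. A dense layer then costs $\widetilde O(\max\{p,q\}/\varepsilon^2)$ gradients, which is $\widetilde O(\sqrt d/\varepsilon^2)$ when $p=q$. No model costs more than $\widetilde O(D/\varepsilon^2)$.

The output is a weighted sum of the $z_iz_i^\top$, so it vanishes on the kernel of $G$. If $\lambda$ is at most the least non-zero eigenvalue of $G$, Eq. (2) therefore gives $(1-2\varepsilon)G\preceq\widehat S\preceq(1+2\varepsilon)G$.

The decoding step also gives an exact result.

**Proposition 3.2 (Exact recovery).** *Let $\mathcal I\subseteq[n]$ and $m\ge\chi(\mathcal I)$. Almost surely, $2m$ non-adaptive random probes recover every $z_i$ with $i\in\mathcal I$. If no bound on $\chi(\mathcal I)$ is known, the procedure Recover does so with at most $2\chi(\mathcal I)+1$ probes. In particular, if the $z_i$ of a dense layer are linearly independent, $2\max\{p,q\}$ probes give its GGN exactly.*

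The last statement covers batches of up to $pq$ examples.

**Corollary 3.3 (Population GGN).** *Suppose the batch is i.i.d. and $\bar G=\mathbb E[A''(f_w(x))J_w(x)J_w(x)^\top]$ is finite. With $D=d$, we have $\mathbb E\widehat S=\bar G$. Suppose also that*

$$
\mu=\mathbb E\Big[\big(A''(f_w(x))\,J_w(x)^\top(\bar G+\lambda I)^{-1}J_w(x)\big)^2\Big]<\infty
\quad\text{and}\quad n\ge\frac{\mu}{\varepsilon^2\delta}.
$$

*Then $\pm(\widehat S-\bar G)\preceq3\varepsilon(\bar G+\lambda I)$ with probability at least $1-2\delta$.*

The batch size enters Eq. (6) only through logarithms.

**Vector outputs.** For the loss $A(f)-y^\top f$ with $R$ outputs, factor $\nabla^2A(f_w(x_i))=\sum_{r=1}^R\psi_{ir}\psi_{ir}^\top$. Put $z_{ir}=\nabla_w\langle\psi_{ir},f_w(x_i)\rangle/\sqrt n$, with $\psi_{ir}$ held fixed. The GGN is $\sum z_{ir}z_{ir}^\top$, and the noise $\xi_i=s\sqrt n\sum_rc_{ir}\psi_{ir}$ reveals $\sum c_{ir}z_{ir}$. Each $z_{ir}$ still has rank at most one in a dense layer. Theorem 3.1 thus holds with $nR$ in place of $n$, which covers multi-class classification.

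### 3.3 Special case: ReLU networks

Consider a fully connected ReLU network with layers $W_j\in\mathbb R^{p_j\times q_j}$. The last layer is affine with scalar output, weights $v$ and an optional bias. Let $\Gamma_{\rm hid}$ be the overlap computed from the hidden layers alone.

**Proposition 3.4.** *Assume that no pre-activation vanishes on the batch.*

*(a) Unbiased, $(\varepsilon,\lambda)$-accurate estimates of all diagonal blocks of the batch Hessian are obtained, with probability at least $1-\delta$, from $\widetilde O\big(\sum_j(p_j+q_j)/\varepsilon^2\big)$ gradients.*

*(b) If $v$ has no zero entry, parts (i) and (ii) of Theorem 3.1 hold for the full GGN with $\Gamma_{\rm hid}+1$ in place of $\Gamma$, when only the hidden layers are decoded. With one hidden $p\times q$ layer, the full GGN therefore costs $\widetilde O(\max\{p,q\}/\varepsilon^2)$ gradients.*

**Remark (deep networks).** Suppose that any $k$ examples have linearly independent inputs and linearly independent back-propagated signals at each hidden layer. Part (b) then gives the full GGN, including cross-layer blocks, from $\widetilde O((d/k+\sqrt d)/\varepsilon^2)$ gradients.

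### 3.4 The layer rate is optimal

A *scheme* knows the model, $w$, the outputs and the targets. It requests aggregate gradients at $w$ for arbitrary real targets, and it may use adaptivity, randomness and unlimited computation. We say that $K$ gradients *suffice* if, on every batch of size $n$ with $\|G\|\le16$, it has probability at least $1/2$ of satisfying Eq. (2) with at most $K$ gradients.

The *bilinear model* is the dense layer $f_W(b,a)=b^\top Wa$ with input $(b,a)$, at $W=0\in\mathbb R^{p\times q}$, with squared loss.

**Theorem 3.5.** *There are absolute constants $c_0,C_0>0$ such that the following hold for $0<\varepsilon\le c_0$ and $0<\lambda\le1$.*

*(a) Let $m=\max\{p,q\}\ge2$. For some $n\le m/\varepsilon^2$, every scheme for the bilinear model needs at least $c_0m/\varepsilon^2$ gradients. The same holds with $m=q-1$, at suitable weights, for a ReLU network with one hidden $p\times q$ layer and $q\ge3$.*

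*(b) Let $\min\{p,q\}\ge C_0$ and $n\ge C_0(pq/\varepsilon)^4$. Every scheme for the bilinear model whose probes are independent uniform sign vectors needs at least $c_0\,pq/\varepsilon^2$ gradients, even if it knows the signs.*

*(c) For the model $f_w(b,a,t)=b^\top Wa+w_0t$ at $w=0$, with squared loss and $n=pq$, every scheme for the full GGN needs more than $pq/2$ gradients.*

At $\lambda=1$, part (a) matches Theorem 3.1 up to a power of $\log(d/\varepsilon)$. Part (b) shows that no processing of the Rademacher gradients of Jamshidi et al. (2026a) attains our rate. Part (c) shows that rank-one structure within each block does not by itself make cross-block curvature cheap.

### 3.5 Algorithm description

The outer loop halves the damping and uses each estimate to measure leverage in the next stage. Within a stage, Refine subsamples the batch, Flag protects the examples of high leverage, and Recover decodes the kept examples. All random draws are fresh.

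**Algorithm 1 (adaptive noisy-gradient curvature estimator).** Input: $\varepsilon,\delta,\lambda,D$.

1. Make $\lceil12\ln(2/\delta)\rceil$ probes with uniform sign vectors. Let $\Lambda$ be twice the largest value of $\|h(c)\|^2$.
2. Set $T=\lceil\log_2(2+\Lambda/\lambda)\rceil$, $L=\lceil2\ln(22nd(T+1)/\delta)\rceil$, $\lambda_r=2^{T-r}\lambda$ and $M_0=2\lambda_0I$.
3. For $r=0,\dots,T-1$, set $M_{r+1}=2\big(\mathrm{Refine}(M_r,1/12)+\lambda_{r+1}I\big)$.
4. Return $\widehat S=\mathrm{Refine}(M_T,\varepsilon/3)$.

**Refine$(M,\eta)$.**

1. Set $\theta=\eta^2/(26L)$, $S_0=[n]$ and all weights $\omega_i=1$.
2. For $j=0,\dots,2L-1$:
   - Set $F_j=\mathrm{Flag}(S_j,2^{-j}M,\theta)$, then draw fair signs $\sigma_{ij}$ for $i\in[n]$.
   - For $i\in S_j\setminus F_j$, multiply $\omega_i$ by $1+\sigma_{ij}$.
   - Set $S_{j+1}=\{i\in S_j\setminus F_j:\sigma_{ij}=1\}$.
3. Run Recover on $\mathcal K=\{i:\omega_i>0\}$ and return $\sum_{i\in\mathcal K}\omega_iz_iz_i^\top$.

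**Flag$(S,N,\theta)$.** Let $m=\lceil64\sqrt D/\theta\rceil$. Repeat the following $8L$ times, and return the indices with more than $4L$ votes.

1. Make $2m$ probes $c^{(k)}$ with independent signs on $S$ and zeros elsewhere.
2. For $i\in S$, form $\bar z_i=\frac1m\sum_{k\le m}c^{(k)}_ih(c^{(k)})$. Form $\bar z_i'$ in the same way from the other $m$ probes.
3. Vote for $i$ if $\bar z_i^\top N^{-1}\bar z_i'\ge2\theta$.

**Recover$(\mathcal I)$.** Draw $t_i$ and $c_i^*$, for $i\in\mathcal I$, independently and uniformly from $[-1,1]$. All probes are zero outside $\mathcal I$. Probe $c^*$, and let $\pi_i(t)=\prod_{j\in\mathcal I\setminus\{i\}}(t-t_j)/(t_i-t_j)$. For $m=1,2,\dots$:

1. Obtain $\sum_{i\in\mathcal I}t_i^kz_i$ for $0\le k<2m$. This takes two new probes.
2. For each block $l$, let $\Phi_k=\sum_{i\in\mathcal I}t_i^kZ_{il}$. Form the block Hankel matrices $\mathsf H_0=[\Phi_{k+k'}]$ and $\mathsf H_1=[\Phi_{k+k'+1}]$, where $0\le k,k'<m$.
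3. Let block $l$ of $\hat z_i$ be the top-left block of $\pi_i(\mathsf H_1\mathsf H_0^+)\mathsf H_0$, where $^+$ denotes the pseudo-inverse.
4. Return the $\hat z_i$ if $\sum_ic_i^*\hat z_i=h(c^*)$.

## 4 Conclusion and future work

Up to logarithms, the worst-case number of aggregate gradients needed for the curvature of a dense layer is $\max\{p,q\}/\varepsilon^2$. This rate is attained without bias and without assumptions on the batch. It remains open whether non-adaptive probes can attain it, and whether the logarithmic dependence on the damping is necessary.

**Limitations.** The upper and lower bounds both assume exact arithmetic. The Hankel matrices may be ill-conditioned, and we prove no stability result and report no experiments. The method probes one batch repeatedly at a fixed $w$. Its constants are large, and it helps only when $n$ and $D$ are well above the layer width. For weight sharing and for cross-layer blocks of deep networks, the gain depends on $\Gamma$.

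**Societal impact.** Recover reconstructs individual Jacobians. Aggregation alone therefore gives little privacy against a party who can perturb the targets and observe exact gradients.

## Appendix A: Standard results

**Rado–Horn theorem** (Horn, 1955; Rado, 1962). A finite family of vectors can be partitioned into $m$ linearly independent subfamilies if and only if every subfamily has at most $m$ times as many members as the dimension of its span.

**Matrix Freedman inequality** (Tropp, 2011, Theorem 1.2, applied to $\pm Y$). Let $Y_k$ be a martingale of symmetric $N\times N$ matrices with $Y_0=0$ and increments of norm at most $R$. Let $V_k=\sum_{j\le k}\mathbb E_{j-1}[(Y_j-Y_{j-1})^2]$. Then

$$
\Pr\big(\exists k:\|Y_k\|\ge t,\ \|V_k\|\le\sigma^2\big)\le2N\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).\tag{7}
$$

**Random matrix norms** (Vershynin, 2012, Corollary 5.35 and Theorem 5.39). An $n\times m$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt m+t$ with probability at least $1-2e^{-t^2/2}$. There is an absolute constant $C_1$ such that, for $p\le q$, at least half of all $p\times q$ sign matrices have squared norm at most $C_1q$.

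## Appendix B: Proofs

### B.1 Proof of Proposition 3.2

Let $m\ge\chi(\mathcal I)$ and fix a block $l$. If all its matrices vanish, the decoder correctly returns zero. Otherwise take rank factorisations $Z_{il}=U_iV_i^\top$, with empty factors when $Z_{il}=0$. Put $\nu(t)=(1,t,\dots,t^{m-1})^\top$ and concatenate horizontally:

$$
\mathsf U=[\nu(t_i)\otimes U_i]_{i\in\mathcal I},\qquad \mathsf V=[\nu(t_i)\otimes V_i]_{i\in\mathcal I}.
$$

Let $\mathsf T$ be diagonal, with $t_i$ repeated $\operatorname{rank}Z_{il}$ times. Then $\mathsf H_0=\mathsf U\mathsf V^\top$ and $\mathsf H_1=\mathsf U\mathsf T\mathsf V^\top$.

We first show that the polynomial $\det(\mathsf U^\top\mathsf U)$ in the nodes $t_i$ is not identically zero. Partition $\mathcal I$ into column-independent classes $\mathcal I_1,\dots,\mathcal I_m$, and evaluate at $t_i=k$ for $i\in\mathcal I_k$. A relation among the columns of $\mathsf U$ reads

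$$
\sum_{k=1}^m\nu(k)\otimes\sum_{i\in\mathcal I_k}U_i\alpha_i=0.
$$

The vectors $\nu(1),\dots,\nu(m)$ are linearly independent, so every inner sum vanishes. Column-independence then gives $\alpha_i=0$ for all $i$. Hence the polynomial is non-zero, and $\mathsf U$ has full column rank almost surely. The same argument applies to $\mathsf V$.

It follows that $\mathsf H_0^+=(\mathsf V^\top)^+\mathsf U^+$ and $\mathsf H_1\mathsf H_0^+=\mathsf U\mathsf T\mathsf U^+$. The nodes are almost surely distinct and $\mathsf U^+\mathsf U=I$, so

$$
\pi_i(\mathsf H_1\mathsf H_0^+)\mathsf H_0=\mathsf U\,\pi_i(\mathsf T)\,\mathsf V^\top=\big(\nu(t_i)\nu(t_i)^\top\big)\otimes Z_{il}.
$$

The top-left block is $Z_{il}$, which proves the first claim.

For each $m$, the candidates $\hat z_i$ are independent of $c^*$. If they are not all correct, the check $\sum_ic_i^*(\hat z_i-z_i)=0$ confines $c^*$ to a proper subspace and passes with probability zero. Thus Recover almost surely returns the correct vectors and stops by $m=\chi(\mathcal I)$.

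Finally, consider a dense layer and a set $\mathcal I$ whose matrices $b_ia_i^\top$ are linearly independent. For $\mathcal I'\subseteq\mathcal I$, the corresponding matrices lie in $\operatorname{span}\{b_i:i\in\mathcal I'\}\otimes\mathbb R^q$. Therefore

$$
|\mathcal I'|\le q\,\dim\operatorname{span}\{b_i:i\in\mathcal I'\}.
$$

By Rado–Horn, $\mathcal I$ splits into $q$ column-independent sets. Symmetrically, it splits into $p$ row-independent sets. Hence

$$
\chi(\mathcal I)\le\max\{p,q\},\tag{8}
$$

which gives the last claim. ∎

### B.2 Proof of Theorem 3.1

We analyse Flag, then Refine, and then the outer loop.

**Lemma B.1.** *Let $N\succ0$, $v_i=N^{-1/2}z_i$ and $\Sigma=\sum_{i\in S}v_iv_i^\top$. Suppose $\|\Sigma\|\le2$ and $\operatorname{tr}\Sigma\le2D$. With probability at least $1-ne^{-L}$, $\mathrm{Flag}(S,N,\theta)$ returns every $i\in S$ with $\|v_i\|^2\ge3\theta$ and no $i$ with $\|v_i\|^2\le\theta$.*

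*Proof.* Fix $i\in S$ and one repetition. Put $\tau=\|v_i\|^2$ and $\Sigma_i=\Sigma-v_iv_i^\top$. For a single probe,

$$
c_iN^{-1/2}h(c)=v_i+\sum_{j\in S\setminus\{i\}}c_ic_jv_j,
$$

and the products $c_ic_j$ are independent signs. Thus $N^{-1/2}\bar z_i=v_i+\zeta$ and $N^{-1/2}\bar z_i'=v_i+\zeta'$, where $\zeta,\zeta'$ are independent, centred, and have covariance $\Sigma_i/m$.

The statistic equals $\tau+v_i^\top\zeta+v_i^\top\zeta'+\zeta^\top\zeta'$. Its three random terms are centred and uncorrelated. Since $\|\Sigma_i\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma\le4D$, its variance is

$$
\frac{2v_i^\top\Sigma_iv_i}{m}+\frac{\|\Sigma_i\|_F^2}{m^2}\le\frac{4\tau}m+\frac{4D}{m^2}\le\frac{\tau\theta}{16}+\frac{\theta^2}{1024}.
$$

A wrong decision requires a deviation of at least $\theta$ when $\tau\le\theta$, and of at least $\tau/3$ when $\tau\ge3\theta$. By Chebyshev's inequality, its probability is at most $3/16+1/1024<1/4$ in both cases. By Hoeffding's inequality, at least $4L$ of the $8L$ decisions are wrong with probability at most $e^{-L}$. A union bound over $i$ finishes the proof. ∎

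**Lemma B.2.** *For every $M\succ0$ and $\eta\in(0,1]$, the output $\widehat G$ of $\mathrm{Refine}(M,\eta)$ has mean $G$. If $M\succeq G+\lambda I$, then with probability at least $1-11nd\,e^{-L/2}$ we have $\pm(\widehat G-G)\preceq\eta M$, and the call uses*

$$
O\big((L\min\{\Gamma,D\}+L^3\sqrt D)/\eta^2\big)
$$

*probes.*

*Proof.* **Unbiasedness.** Each update multiplies a weight by a fresh factor of mean one, so $\mathbb E\omega_i=1$. Recover is almost surely exact by Proposition 3.2. Hence $\mathbb E\widehat G=G$, whether or not Flag makes mistakes.

**A truncated martingale.** Now assume $M\succeq G+\lambda I$. Define

$$
u_i=M^{-1/2}z_i,\qquad\tau_i=\|u_i\|^2,\qquad X_i=\begin{pmatrix}u_iu_i^\top&0\\0&\tau_i/D\end{pmatrix}.
$$

Since $D\ge1$, we have $\|X_i\|=\tau_i$ and $X_i^2\preceq\tau_iX_i$. Also $\sum_iX_i\preceq I$, because $G\preceq M$ and $\sum_i\tau_i=\operatorname{tr}(M^{-1}G)\le D$.

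In each round, reveal the randomness of Flag and then the signs $\sigma_{ij}$ one at a time. Let $Y$ be the martingale with increments

$$
2^j\sigma_{ij}\,\mathbf 1[i\in S_j\setminus F_j]\,\mathbf 1[2^j\tau_i<3\theta]\,X_i .
$$

These have norm at most $3\theta$. Membership in $S_j$ requires $\sigma_{i0}=\dots=\sigma_{i,j-1}=1$. The predictable quadratic variation is therefore always dominated by $\sum_i\rho_iX_i$, where

$$
\rho_i=\tau_i\sum_{0\le j<2L:\ 2^j\tau_i<3\theta}4^j\,\mathbf 1[\sigma_{i0}=\dots=\sigma_{i,j-1}=1].
$$

The $\rho_i$ are independent. Summing geometric series gives $\mathbb E\rho_i\le6\theta$ and $0\le\rho_i\tau_i\le12\theta^2$.

The matrices $(\rho_i-\mathbb E\rho_i)X_i$ thus have norm at most $12\theta^2$. Their second moments sum to at most $\sum_i\mathbb E[\rho_i^2]\tau_iX_i\preceq72\theta^3I$. Eq. (7) with $t=6\theta$ gives

$$
\Pr\Big(\Big\|\sum_i\rho_iX_i\Big\|>12\theta\Big)\le2(d+1)e^{-3/(16\theta)}\le2(d+1)e^{-L}.
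$$

Apply Eq. (7) again, now to $Y$, with $t=\eta$, $R=3\theta$ and $\sigma^2=12\theta$. The exponent has magnitude at least $\eta^2/(26\theta)=L$. Hence, except with probability $4(d+1)e^{-L}$,

$$
\|Y_k\|\le\eta\quad\text{for all }k.\tag{9}
$$

**Removing the truncation.** Call a round *bad* if the hypotheses of Lemma B.1 hold at its start but the conclusion fails. Conditioning on the past shows that some round is bad with probability at most $2Ln\,e^{-L}$. Also $\Pr(S_{2L}\neq\emptyset)\le n4^{-L}$. Assume from now on that Eq. (9) holds, that no round is bad, and that $S_{2L}=\emptyset$. The excluded probability is at most

$$
(8d+2Ln+n)e^{-L}\le11nd\,e^{-L/2}.
$$

We show by induction that the conclusion of Lemma B.1 holds in every round. In round $j$, its vectors are $v_i=2^{j/2}u_i$. Suppose the conclusion held in all rounds $j'<j$. Then every $i\in S_{j'}\setminus F_{j'}$ had $2^{j'}\tau_i<3\theta$, so no increment has been truncated. The weights at the start of round $j$ therefore satisfy

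$$
\sum_i\omega_iX_i=\sum_iX_i+Y_k\preceq2I\tag{10}
$$

at the corresponding time $k$. Every $i\in S_j$ has weight $2^j$. The two diagonal blocks of Eq. (10) thus give the two hypotheses of Lemma B.1. Round $j$ is not bad, so the induction continues.

Consequently Eq. (10) also holds for the final weights. Its upper block and Eq. (9) give $\pm(\widehat G-G)\preceq\eta M$.

**The kept set is cheap to decode.** Since $S_{2L}$ is empty, every $i\in\mathcal K$ was flagged. Its weight did not change afterwards, so $\omega_i\tau_i>\theta$. For every $\mathcal I\subseteq\mathcal K$, Eq. (10) yields

$$
\theta|\mathcal I|\le\operatorname{tr}\sum_{i\in\mathcal I}\omega_iu_iu_i^\top\le2\dim\operatorname{span}\{z_i:i\in\mathcal I\}.\tag{11}
$$

By Rado–Horn, $\mathcal K$ is a union of $\lceil2/\theta\rceil$ sets with linearly independent $z_i$. Hence $\chi(\mathcal K)\le\lceil2/\theta\rceil\Gamma$. The lower block of Eq. (10) gives $|\mathcal K|\le2D/\theta$, so also $\chi(\mathcal K)\le2D/\theta$.

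By Proposition 3.2, Recover uses $O(\min\{\Gamma,D\}/\theta)$ probes. The calls to Flag use $32L^2\lceil64\sqrt D/\theta\rceil$ probes in total. Substituting $\theta=\eta^2/(26L)$ completes the proof. ∎

**The outer loop.** Every $M_r$ is positive definite. Part (i) follows by applying Lemma B.2 to the last call, conditionally on the past.

For part (ii), let $c$ be a uniform sign vector and $Q=\|h(c)\|^2$. Then $\mathbb EQ=\operatorname{tr}G$ and

$$
\operatorname{Var}Q=2\sum_{i\ne j}\langle z_i,z_j\rangle^2\le2(\operatorname{tr}G)^2.
$$

The Paley–Zygmund inequality gives $\Pr(Q\ge\operatorname{tr}G/2)\ge1/12$. Thus $\lambda_0\ge\Lambda\ge\|G\|$, except with probability $\delta/2$. We always have $\Lambda\le2n\|G\|$, so $T=O(T_*)$ and $L=O(L_*)$.

We claim that, as long as the calls succeed,

$$
G+\lambda_rI\preceq M_r\preceq3(G+\lambda_rI).\tag{12}
$$

This holds for $r=0$ when $\lambda_0\ge\|G\|$. If it holds for $r$, then Lemma B.2 applies, and a successful call returns $\widehat G$ with

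$$
\pm(\widehat G-G)\preceq\tfrac14(G+\lambda_rI)\preceq\tfrac12(G+\lambda_{r+1}I).
$$

This gives Eq. (12) for $r+1$. The last call has error at most $(\varepsilon/3)M_T\preceq\varepsilon(G+\lambda I)$.

By the choice of $L$, each of the $T+1$ calls fails with conditional probability at most $\delta/(2(T+1))$. Adding their costs gives Eq. (6). Each step is a standard linear-algebra operation on matrices of polynomial size, and Recover stops by $m=n$, so the arithmetic cost is polynomial.

For part (iii), a linearly independent family has at most $d$ members. It can be cut into $\lceil d/k\rceil$ sets of size at most $k$, and $k=1$ is always admissible. The bound for a dense layer is Eq. (8). ∎

### B.3 Proof of Corollary 3.3

Unbiasedness follows from the tower property. With $P=(\bar G+\lambda I)^{-1/2}$, independence gives $\mathbb E\|P(G-\bar G)P\|_F^2\le\mu/n$. By Markov's inequality, $\pm(G-\bar G)\preceq\varepsilon(\bar G+\lambda I)$ with probability at least $1-\delta$. Together with Eq. (2), this gives relative error at most $\varepsilon+\varepsilon(1+\varepsilon)\le3\varepsilon$. ∎

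### B.4 Proof of Proposition 3.4

**Part (a).** With non-zero pre-activations, $f_w(x_i)$ is locally affine in each layer separately. The diagonal blocks of the batch Hessian therefore equal those of the GGN, as in Jamshidi et al. (2026a, Proposition 3.2). Apply Theorem 3.1 to each layer with $D=p_jq_j$, dividing $\delta$ among the layers.

**Part (b).** Let $W_{k,:}$ be row $k$ of the last hidden layer, and let $a$ be the input to that layer. Then

$$
\Big\langle W_{k,:},\frac{\partial f}{\partial W_{k,:}}\Big\rangle=v_k\max\{W_{k,:}a,0\}=v_k\frac{\partial f}{\partial v_k}.
$$

The $v$-coordinates of $z_i$ are thus a known linear function of its hidden coordinates. The coordinate of the output bias, if present, is the known number $\sqrt{A''(f_w(x_i))/n}$. It therefore suffices to run Recover on the hidden blocks.

On the span of the $z_i$, projection onto the hidden coordinates has a kernel of dimension at most one. A linearly independent family thus stays independent under this projection after at most one member is removed. In the argument following Eq. (11), each of the $\lceil2/\theta\rceil$ sets then has covering number at most $\Gamma_{\rm hid}+1$ in the hidden blocks. The rest of the proof is unchanged.

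With one hidden layer, $\Gamma_{\rm hid}\le\max\{p,q\}$ and $d\le pq+p+1$, which gives the final claim. ∎

### B.5 Proof of Theorem 3.5

We use random batches with squared loss, zero targets and constant outputs. Every gradient is then $h(c)$ for some $c\in\mathbb R^n$ known to the scheme. To bound the average success probability, we may fix the scheme's internal randomness, apart from the signs in part (b).

Two Gaussian facts are needed. First, for $\zeta\sim\mathcal N(0,I_k)$ with $k\ge1$ and any fixed vector $x$,

$$
\Pr\big(\|\zeta-x\|^2\le k/400\big)\le(e/400)^{k/2}<0.09.\tag{13}
$$

This follows from Markov's inequality and $\mathbb Ee^{-s\|\zeta-x\|^2}\le(1+2s)^{-k/2}$, with $1+2s=400$.

Second, suppose a standard Gaussian $X\in\mathbb R^{n\times m}$ is queried through $c\mapsto X^\top c$ at most $K<n$ times. By orthogonalising and padding, we may assume exactly $K$ orthonormal queries. Let the columns of $Q$ be an orthonormal basis of their complement, chosen as a function of the answers. Given the answers, $Q^\top X$ is a standard Gaussian $(n-K)\times m$ matrix. Indeed, each query is determined by the past, and by rotation invariance it reveals one row of the remaining Gaussian matrix, independently of the other rows.

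**Part (a).** By symmetry, assume $m=q$. Take $b_i=e_1$ and let $a_i$ be row $i$ of $X$. Then $G$ is $X^\top X/n$ padded with zeros. Let $n$ be the largest even integer below $m/(13600\varepsilon)^2$. For small $c_0$ we have $n\ge m$. By Appendix A, $\|G\|\le16$ with probability at least $1-2e^{-2n}>0.96$.

Suppose $K=n/2$ gradients suffice. Then $\|\widehat S-G\|\le17\varepsilon$ with probability at least $0.48$.

Given the answers, $X^\top X$ is a known matrix plus $X'^\top X'$, where $X'=Q^\top X$. Let $x'$ be the first column of $X'$. Given $x'$ as well, the off-diagonal entries in the first column of $X'^\top X'$ have law $\mathcal N(0,\|x'\|^2I_{m-1})$. Two applications of Eq. (13) show that, with probability at least $0.82$,

$$
\|\widehat S-G\|\ge\frac{\sqrt{(n/2)(m-1)}}{400n}\ge\frac1{800}\sqrt{\frac mn}>17\varepsilon .
$$

This is a contradiction, so more than $n/2=\Omega(m/\varepsilon^2)$ gradients are needed.

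For the ReLU network, take $m=q-1$, inputs $(1,X_{i,:})$, $W=\mathbf 1e_1^\top$ and $v=\mathbf 1/\sqrt p$. All pre-activations equal one, and each gradient is a known function of $X^\top c$. The compression of $G$ to $v\otimes e_1^\perp$ is $X^\top X/n$, and Eq. (2) passes to compressions, so the same error bound applies.

To keep this instance within $\|G\|\le16$, replace $W$ by $W/\sqrt p$. This leaves the gradient with respect to $W$ unchanged. The constant coordinates of each Jacobian then have squared norm at most $3$, so $\|G\|\le3+\|X\|^2/n$. For small $c_0$ we have $n\ge\max\{m,8\}$, and hence $\|X\|\le3\sqrt n$ with probability above $0.96$. The argument above now goes through.

**Part (b).** Assume $p\le q$, put $d=pq$, and take $C_0\ge8C_1$. We may assume $K\le d/\varepsilon^2$.

*A packing.* Consider matrices $U$ with entries $\pm1/\sqrt d$. At least half of them satisfy $\|U\|^2\le C_1/p$. By Hoeffding's inequality, each $U$ has $|\langle U,U'\rangle|>1/2$ for at most a fraction $2e^{-d/8}$ of the matrices $U'$. Greedy selection gives a family $\mathcal U$ of at least $e^{d/8}/4$ matrices that satisfy the norm bound and have pairwise inner products at most $1/2$ in absolute value.

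*The data.* Put $\gamma=24\varepsilon$. For $U\in\mathcal U$, draw the examples independently, with $b$ uniform on $\{\pm1\}^p$ and

$$
a\mid b\sim\mathcal N(0,\Sigma_b),\qquad\Sigma_b=I+\gamma U^\top bb^\top U .
$$

Note that $\|\Sigma_b\|=O(1)$. Let $G_U=\mathbb EG$ and $u=\operatorname{vec}U$. For a test matrix $V$ and $N=VU^\top$,

$$
\mathbb E(b^\top Va)^2=\|V\|_F^2+\gamma\langle U,V\rangle^2+\gamma\sum_{j<k}(N_{jk}+N_{kj})^2 .
$$

Thus $G_U=I+\gamma(uu^\top+R_U)$, where the quadratic form of $R_U$ lies between $0$ and $2\|VU^\top\|_F^2$. It follows that

$$
\|R_U\|\le2C_1/p\le\tfrac14,\qquad\operatorname{tr}R_U\le2p,\qquad\|R_U\|_F^2\le4C_1 .
$$

For distinct $U,U'\in\mathcal U$, we obtain $u^\top(G_U-G_{U'})u\ge\gamma(1-\frac14-\frac14)=12\varepsilon$.

By independence, $\mathbb E\|G-G_U\|_F^2=O(d^2/n)$. So with probability at least $0.99$, both $\|G-G_U\|\le\varepsilon$ and $\|G\|\le3$. An accurate estimate is then within $5\varepsilon$ of $G_U$. If $K$ gradients suffice, choosing the nearest $G_{U'}$ therefore identifies $U$ with probability at least $0.495$.

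*The answers are nearly Gaussian.* Let $\sigma_i\in\{\pm1\}^K$ collect the signs of example $i$. Given all $\sigma_i$ and $b_i$, the stacked answers are centred Gaussian with covariance

$$
\Omega=\frac1n\sum_i\sigma_i\sigma_i^\top\otimes b_ib_i^\top\otimes\Sigma_{b_i}.
$$

Its mean is $\bar\Omega=I_K\otimes G_U\succeq I$, and $\mathbb E\|\Omega-\bar\Omega\|_F^2=O(K^2d^2/n)$. For large $C_0$, we get $\|\Omega-\bar\Omega\|_F\le0.01$ with probability at least $0.99$.

Since $x-\ln(1+x)\le x^2$ for $x\ge-1/2$,

$$
\mathrm{KL}\big(\mathcal N(0,\Omega_1)\,\big\|\,\mathcal N(0,\Omega_2)\big)\le\tfrac12\|\Omega_1-\Omega_2\|_F^2\tag{14}
$$

whenever $\Omega_2\succeq I$ and $\|\Omega_1-\Omega_2\|\le1/2$. Consider the ideal experiment in which the answers are $K$ independent $\mathcal N(0,G_U)$ vectors, independent of the signs. By Eq. (14) and Pinsker's inequality, the real and ideal joint laws of signs and answers differ by at most $0.015$ in total variation. So $U$ is identified in the ideal experiment with probability at least $0.48$.

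*Conclusion.* Take $U$ uniform on $\mathcal U$. Comparing with $\mathcal N(0,I)$ in Eq. (14), the mutual information in the ideal experiment is at most

$$
\frac K2\max_U\|G_U-I\|_F^2=O(K\varepsilon^2).
$$

Fano's inequality gives $0.48\,(d/8-\ln4)\le\ln2+O(K\varepsilon^2)$. Hence $K=\Omega(d/\varepsilon^2)$.

**Part (c).** Let $b_ia_i^\top$ be $\sqrt n$ times the $i$th matrix unit, and let $t=(t_1,\dots,t_n)$ be standard Gaussian. Then $z_i=(e_i,t_i/\sqrt n)$, so a probe reveals only $c^\top t$, and

$$
G=\begin{pmatrix}I&t/\sqrt n\\t^\top/\sqrt n&\|t\|^2/n\end{pmatrix}.
$$

By Markov's inequality, $\|G\|=1+\|t\|^2/n\le11$ with probability at least $0.9$. If $\lfloor n/2\rfloor$ gradients suffice, then $\|\widehat S-G\|\le12\varepsilon$ with probability at least $0.45$.

After these probes, however, $t$ is still standard Gaussian on a subspace of dimension at least $n/2$. By Eq. (13), the last column of $\widehat S-G$ has norm at least $1/\sqrt{800}$ with probability at least $0.91$. For small $c_0$, this is a contradiction. ∎
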